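# Linear Models with Bounded Local Support: Exact Approximation Orders for Smoothness between One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mesh model stores $Q$ numbers and predicts at a point through a linear combination of a few of them. In dimension $d$, hypercubes use $2^d$ numbers and simplices use $d+1$. This work determines what can be achieved with fewer. The models are spanned by $Q$ arbitrary functions, fixed in advance, of which at most $q$ are non-zero at any point. For Hölder smoothness $1<\beta\le2$ and every $q\le d+1$, their best worst-case error is found in all $L^p$ norms, up to constants independent of $Q$. For $\beta=2$ it is $Q^{-\rho/d}$, with $\rho=2\big(1-\binom dq/\binom{2d}q\big)$. This error is attained by convex combinations of nodal values over thin simplices. For every $\beta>1$, the least $q$ that gives the unrestricted rate $Q^{-\beta/d}$ is the dimension of the space of polynomials of degree less than $\beta$. In regression with $\beta=2$, Gaussian noise, uniform design and error measured on an inner cube, a model whose size is linear in the sample size can attain the minimax rate with $\log_2d+O(1)$ coefficients per prediction, and this number is necessary.

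**Keywords:** numerical modelling; local mesh support; Kolmogorov widths; table interpolation; minimax regression

## 1. Introduction

Suppose that a relationship $y=f(x)$ is to be modelled on $\Omega=[0,1)^d$ from the observations

$$y_{[n]}=f(x_{[n]})+e_{[n]},\qquad n=1,\dots,P. \tag{1}$$

Finite elements, splines and lookup tables all give models of the form

$$\hat z(x)=\sum_{i=1}^Q u_i\,\varphi_i(x), \tag{2}$$

where the functions $\varphi_i$ are chosen beforehand and the coefficients $u_i$ depend on the data. Such a model has two costs. One is the number $Q$ of coefficients. The other is the size $q$ of its local support, that is, the largest number of coefficients involved in one prediction.

In [1], the coefficients on a hypercubic mesh are obtained from a global least squares problem. Navarro-González, Villacampa, Cortés-Molina and Ivorra [2] avoid that problem by taking each coefficient to be a radial kernel average around its node. Every prediction then requires the $2^d$ vertices of one element, and they leave the reduction of this dependence on $d$ as a challenge.

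Simplicial elements reduce $2^d$ to $d+1$ and keep second-order accuracy. This may appear to be the limit, because finitely many simplices with at most $d$ vertices cover only a null set. However, a point need only lie close to such a simplex. The question studied here is how accurate any model (2) can be for given $Q$ and $q$.

For $\beta>1$, $\beta'=\beta/(\beta-1)$ and $1\le q\le d+1$, put

$$\rho=\rho(q)=\beta\left(1-\prod_{j=0}^{q-1}\frac{d-j}{\beta'd-j}\right). \tag{3}$$

The main result, Theorem 1, states that for Hölder smoothness $1<\beta\le2$ the best worst-case error is $Q^{-\rho/d}$, up to constants depending on $d$, $\beta$ and $q$. A mesh of width $h$ has about $h^{-d}$ nodes, so $\rho$ is the order of accuracy in the usual sense. For $\beta=2$,

$$\rho(q)=2\left(1-\binom dq\Big/\binom{2d}q\right). \tag{4}$$

Table 1 gives some values. The lower bound assumes no mesh, continuity, positivity or stability, and the coefficients may depend non-linearly on $f$. The upper bound uses only nodal values and non-negative shape functions whose sum is one.

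**Table 1.** Best order of accuracy for $\beta=2$.

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|---|
| $d=2$ | 1 | 5/3 | 2 | 2 | 2 |
| $d=3$ | 1 | 8/5 | 19/10 | 2 | 2 |
| $d=4$ | 1 | 11/7 | 13/7 | 69/35 | 2 |
| $d\to\infty$ | 1 | 3/2 | 7/4 | 15/8 | 31/16 |

Two further results hold for every $\beta>1$. Theorem 2 finds the least $q$ that gives the full order $\beta$. Theorem 3 shows that the least $q$ giving the order $\beta(1-2^{-m})$ in all dimensions is proportional to $m$, up to factors depending on $\beta$. Finally, Theorem 4 gives the minimax regression risk as a function of $P$, $Q$ and $q$, for $1<\beta\le2$, Gaussian noise and a uniform design around $\Omega$.

Section 2.1 reviews interpolation from tables, and Section 2.2 the tools for the lower bounds. Section 3 contains the proofs, an algorithm for the uniform mesh and the application to regression. Section 4 discusses the scope of the results.

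## 2. Materials and Methods

### 2.1. Interpolation from Tables

Without a restriction on $q$, the problem is that of Kolmogorov widths, and the classical answer is $Q^{-\beta/d}$; see [3]. The triangulation of Kuhn [4] attains it for $\beta\le2$ with $q=d+1$. Weiser and Zarantonello [5] compare this interpolation with the multilinear one.

In statistics, Turner, Liu and Rigollet [6] store a density estimator at nodes and answer each query by local polynomial interpolation. They use as many nodal values as the dimension of the polynomial space. Maran and Restelli [7] study the memory needed by optimal regression estimators, without limiting the number of coefficients read.

The closest constructions come from computer arithmetic. The bipartite tables of Das Sarma and Matula [8] approximate a function of one variable with order $3/2$ by adding two table entries. Multipartite versions are developed in [9,10]. Their principle is that a small correction needs only a rough derivative, which many points can share. All the constructions below with small $q$ build on this principle, and Theorem 3 and Algorithm 1 also use their splitting of digits. Davydov and Rabarison [11] improve approximation orders by adding piecewise polynomials on overlaid partitions, but their partitions depend on the function.

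No earlier determination of the best order for $1<q\le d$ is known to the present author.

### 2.2. Lower Bounds by Random Sampling

A model (2) with bounded local support is an approximate linear data structure; see [12] for the exact counterpart. A standard tool for such structures is cell sampling [13,14]. A small random set of stored numbers answers some of the queries, and those answers cannot contain more information than the set does.

For polynomial evaluation, this argument relies on the independence of the answers. Here, values at nearby points are almost linearly dependent. The sampling will therefore be done at many scales, on sets of points that already share some coefficients. Its second-moment step uses the spread condition for hypergraphs, as in [15]. Proposition 2 is a simple case of the rigidity of independent random variables studied by Malykhin [16], and a proof is included.

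Three published results are used.

**(F1)** If $1\le n\le m$, the vectors of a subspace of $\mathbb R^m$ of dimension at most $n$ have at most $(em/n)^n$ sign patterns, zero being counted as positive [17, Chapter 13].

**(F2)** If $g\ne0$ is a polynomial of degree at most $k$, where $k\ge1$, and $I\subset\mathbb R^d$ is a cube, then $|\{x\in I:|g(x)|\le t\sup_I|g|\}|\le C_{d,k}\,t^{1/k}|I|$ for $t>0$ [18].

**(F3)** In (1), let the $x_{[n]}$ be uniform on $[-1,2]^d$ and the $e_{[n]}$ be $N(0,\sigma^2)$, with $\sigma>0$ and all variables independent. Every estimator has worst-case mean squared $L^2(\Omega)$ error at least $cP^{-2\beta/(2\beta+d)}$ on the class $H^\beta$ defined below [19].

## 3. Results

### 3.1. Models with Bounded Local Support

The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $\beta$ and $q$, as do the constants in $\asymp$ and the meaning of "small $\varepsilon$". The Euclidean norm is $\|\cdot\|$. For a set, $|\cdot|$ denotes volume or cardinality. A dyadic number is one of $1,\frac12,\frac14,\dots$, and dyadic cubes are half-open subcubes of $\Omega$.

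**Definition 1.** *Let $\beta>1$, $k=\lceil\beta\rceil-1$ and $D=\binom{d+k}{d}$. The class $H^\beta$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one and satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|^{\beta-k}$ for $|\alpha|=k$.*

**Definition 2.** *A $(Q,q)$-system is a family of measurable functions $\varphi_1,\dots,\varphi_Q:\Omega\to\mathbb R$, of which at most $q$ are non-zero at each point. The best error of such systems is*

$$e_p(Q,q)=\inf_{\varphi}\ \sup_{f\in H^\beta}\ \inf_{u\in\mathbb R^Q}\Big\|f-\sum_{i=1}^Qu_i\varphi_i\Big\|_{L^p(\Omega)}. \tag{5}$$

**Definition 3.** *A system is nodal if $\varphi_i\ge0$, $\sum_i\varphi_i=1$, and each $\varphi_i$ has an associated node $\zeta_i\in[-\frac12,\frac32]^d$. Its nodal model of $f$ is $\sum_if(\zeta_i)\varphi_i$.*

The condition $\varphi_i(\zeta_j)=\delta_{ij}$ is not imposed. The following scales govern both the upper and the lower bound.

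**Definition 4.** *For $q\le d$, $0<\varepsilon<1$ and $0\le j\le q$, put*

$$\pi_j=\prod_{i=j}^{q-1}\frac{d-i}{\beta'd-i},\qquad h=\varepsilon^{1/\rho},\qquad r_j=h^{1-\pi_j},\qquad \delta_j=\varepsilon\,r_j^{1-\beta}. \tag{6}$$

Here $0<\pi_0<\dots<\pi_q=1$ and $\rho=\beta(1-\pi_0)$. The identity $(\beta-1)(d-j)(\pi_{j+1}-\pi_j)=d\pi_j$ shows that the ratios $m_j=\delta_j/\delta_{j+1}$ satisfy

$$m_j^{\,d-j}=(r_j/h)^d,\qquad 0\le j<q. \tag{7}$$

Since $r_0=\delta_0=\varepsilon^{1/\beta}$, the case $j=0$ gives $\delta_1=h$. Thus,

$$\varepsilon=\delta_q<\dots<\delta_1=h<\delta_0=r_0<r_1<\dots<r_q=1. \tag{8}$$

At each strict inequality, the ratio is a positive power of $1/\varepsilon$.

### 3.2. Interpolation over Thin Simplices

Consider first $d=q=\beta=2$. Add to the mesh $h\mathbb Z^2$ further nodes, spaced $h^{4/3}$ apart, on the lines of a coarser mesh of width $h^{2/3}$. The number of nodes is still of order $h^{-2}$.

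Given $x$, follow the ray from its nearest point of $h\mathbb Z^2$ through $x$, up to a coarse line at distance of order $h^{2/3}$. Take the closest node on that line. The segment between the two nodes passes within $Ch^{5/3}$ of $x$. The distant node has weight $O(h^{1/3})$, so its contribution to the error is also $O(h^{1/3}h^{4/3})=O(h^{5/3})$. The general construction repeats this step on skeletons of increasing codimension.

**Proposition 1.** *(Upper bound). Let $1<\beta\le2$ and $q\le d$. For small $\varepsilon$, there is a nodal $(Q,q)$-system with $Q\le Ch^{-d}$ such that*

$$\Big|f(x)-\sum_if(\zeta_i)\varphi_i(x)\Big|\le C\varepsilon,\qquad f\in H^\beta,\ x\in\Omega. \tag{9}$$

**Proof:** Let $Z_0=h\mathbb Z^d$. For $1\le j<q$, let $Z_j$ consist of the points with some $j$ coordinates in $r_j\mathbb Z$ and the other $d-j$ in $(r_j/m_j)\mathbb Z$. The nodes are the points of these sets in $[-\frac12,\frac32]^d$. By (7), each $Z_j$ contributes at most $Cr_j^{-d}m_j^{d-j}=Ch^{-d}$ nodes.

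Fix $x$. The nodes selected for it are denoted by $z_0,z_1,\dots$, and ties are broken by a fixed rule. Let $z_0$ be the nearest point of $Z_0$, and put $v_1=x-z_0$.

At the start of step $j$, for $1\le j<q$, there are distinct coordinates $i_1,\dots,i_{j-1}$ at which $v_j$ vanishes. There are also vectors $\theta_l$, for $l<j$, such that $\|\theta_l\|_\infty\le2$ and $\theta_l$ vanishes at $i_1,\dots,i_{l-1}$ and equals $\pm1$ at $i_l$. Write $t_j=\|v_j\|_\infty$. If $t_j=0$, stop and omit the remaining terms in all the sums below. Otherwise, proceed as follows.

1. Choose a coordinate $i_j$ at which $v_j$ equals $\pm t_j$.
2. Choose $w_j=\sum_{l<j}a_{lj}\theta_l$ so that the coordinates $i_1,\dots,i_{j-1}$ of $z_0+w_j$ are those of $z_0$ rounded to $r_j\mathbb Z$. This system is triangular, with diagonal $\pm1$ and bounded entries, so $|a_{lj}|\le Cr_j$.
3. Choose $s_j\in[r_j,2r_j)$ so that coordinate $i_j$ of $z_0+w_j+s_jv_j/t_j$ also belongs to $r_j\mathbb Z$.
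4. Round the other $d-j$ coordinates of this point to $(r_j/m_j)\mathbb Z$, obtaining $z_j\in Z_j$.
5. Put $\theta_j=(z_j-z_0-w_j)/s_j$ and $v_{j+1}=v_j-t_j\theta_j$.

The vector $\theta_j$ agrees with $v_j/t_j$ at $i_1,\dots,i_j$ and differs from it by at most $1/m_j$ elsewhere. The conditions for the next step therefore hold. Since $t_1\le h=\delta_1$,

$$t_{j+1}\le t_j/m_j,\qquad t_j\le\delta_j,\qquad \|z_j-x\|\le Cr_j. \tag{10}$$

As $r_{q-1}\to0$, all the selected points are nodes when $\varepsilon$ is small.

Define the weights in decreasing order of $l\ge1$ by

$$\lambda_l=\frac1{s_l}\Big(t_l-\sum_{j>l}a_{lj}\lambda_j\Big). \tag{11}$$

If $0\le\lambda_j\le2t_j/r_j$ for $j>l$, the sum in (11) has absolute value at most $Ct_l/m_l$, which is at most $t_l$ for small $\varepsilon$. By induction, $0\le\lambda_l\le2t_l/r_l$ for all $l\ge1$. By (8), these weights tend to zero uniformly in $x$, so $\lambda_0=1-\sum_{l\ge1}\lambda_l$ is non-negative.

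Equation (11) gives $\sum_{j\ge1}\lambda_j(z_j-z_0)=\sum_{j\ge1}t_j\theta_j$. Hence $x-\sum_{j\ge0}\lambda_jz_j$ is the last residual, whose maximum norm is at most $\delta_q=\varepsilon$. Taylor's formula at $x$ now yields

$$\Big|f(x)-\sum_j\lambda_jf(z_j)\Big|\le C\varepsilon+C\sum_j\lambda_j\|z_j-x\|^\beta\le C\Big(\varepsilon+h^\beta+\sum_{j=1}^{q-1}\delta_jr_j^{\beta-1}\Big)\le C\varepsilon .$$

Define $\varphi_i(x)$ as the total weight given to the node $\zeta_i$. □

Finding the nodes and weights takes $O(q^2d)$ arithmetic operations and roundings.

### 3.3. Lower Bound for Arbitrary Systems

Fix a $(Q,q)$-system of *accuracy* $\varepsilon$, meaning that every $f\in H^\beta$ has a model (2) with $L^1(\Omega)$ error at most $\varepsilon$. By adding zero functions, which changes $Q$ by a bounded factor, it may be assumed that $Q\ge q$.

For each $x$, let $S(x)$ be the lexicographically first set of exactly $q$ indices containing all $i$ with $\varphi_i(x)\neq0$. For a set $K$ of indices, write

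$$\Omega_K=\{x\in\Omega:K\subset S(x)\}.$$

The aim is to show that these sets are thin, so that many of them are needed to cover $\Omega$.

Fix a dyadic number $r$. For a dyadic cube $J$ with side $r$ and lower corner $x_J$, put

$$F_J(x)=r^\beta\,(y^\alpha)_{|\alpha|\le k}\in\mathbb R^D,\qquad y=(x-x_J)/r. \tag{12}$$

Assign to these cubes independent random vectors $\xi_J$, uniform in the unit ball of $\mathbb R^D$.

**Definition 5.** *Let $W$ be a finite-dimensional space of integrable functions of $\xi=(\xi_J)$. It detects $J$ if $E|\langle\xi_J,v\rangle-w|<c_0$ for some unit vector $v$ and some $w\in W$.*

**Proposition 2.** *For a sufficiently small constant $c_0$, every $W$ detects at most $C\dim W$ cubes.*

**Proof:** Let $W$ have dimension $n$ and detect $m\ge1$ cubes, through the variables $X_J=\langle\xi_J,v_J\rangle$ and $w_J\in W$. The $X_J$ are independent, with a fixed symmetric law without atoms. For small $c_0$, the signs of $X_J$ and $w_J$ differ with probability at most

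$$\Pr(|X_J|\le\sqrt{c_0})+\sqrt{c_0}\le1/8.$$

In particular, $n\ge1$, and it may be assumed that $m\ge n$.

With probability at least $1/2$, the two sign vectors differ in at most $m/4$ places. The vector $(w_J)$ takes its values in a subspace of dimension at most $n$, while the signs of $(X_J)$ are uniformly distributed. By (F1) and Hoeffding's inequality,

$$1/2\le(em/n)^ne^{-m/8}.$$

This implies $m\le Cn$. □

The next proposition concerns a set of points that share $j$ coefficients. It says that the vectors $F_J(x)$ lie close to a space of dimension $j$, unless a substantial part of the set shares further coefficients.

**Proposition 3.** *There is a constant $C_0\ge1$ with the following property. For each dyadic $r$ and $0<\gamma\le1$, put $\Lambda=\max(1,Qr^d)/\gamma$. There is a set $B(r,\gamma)$ of volume at most $\gamma$ such that, for every dyadic cube $J$ of side $r$, every set $K$ of $j\le q$ indices and every measurable $A\subset(J\cap\Omega_K)\setminus B(r,\gamma)$, some subspace $L\subset\mathbb R^D$ of dimension at most $j$ satisfies*

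$$\big|\{x\in A:\operatorname{dist}(F_J(x),L)>C_0\varepsilon/\gamma\}\big|\le C\max_T\Lambda^{|T|}\,|A\cap\Omega_T|. \tag{13}$$

*The maximum is over the sets $T$ disjoint from $K$ with $1\le|T|\le q-j$. It is zero if $j=q$.*

**Proof:** Divide the cubes into $2^d$ classes by the parities of the coordinates of $x_J/r$. It suffices to treat one class, with an exceptional set of volume at most $2^{-d}\gamma$.

*Step 1: a random function.* Fix a smooth function $\chi$ equal to one on $[0,1]^d$ and supported in $(-\frac12,\frac32)^d$. Summing over the class, define

$$f_\xi(x)=\sum_J\chi\big((x-x_J)/r\big)\,\langle\xi_J,F_J(x)\rangle .$$

The summands have disjoint supports, and their derivatives of order $l\le k+1$ are bounded by $Cr^{\beta-l}$. Therefore, $f_\xi/C\in H^\beta$.

There are thus coefficients $u_i=u_i(\xi)$ giving $L^1$ error at most $C\varepsilon$. Since $\xi\mapsto f_\xi$ is continuous on a compact set, they can be chosen measurable and with finitely many values. By Fubini's theorem and Markov's inequality, outside a set of volume $2^{-d-1}\gamma$, the points $x\in J$ of all cubes of the class satisfy

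$$E\Big|\langle\xi_J,F_J(x)\rangle-\sum_{i\in S(x)}\varphi_i(x)u_i\Big|\le\eta,\qquad \eta=C\varepsilon/\gamma. \tag{14}$$

Include that set in $B(r,\gamma)$.

*Step 2: sampling the coefficients.* Let $R_0,\dots,R_q$ be independent random sets, each containing each index independently with probability $\tau=c_1/\Lambda$. From now on, probabilities refer to these sets. Let $W$ be the span of the functions $u_i$ with $i\in\bigcup_lR_l$. Its expected dimension is at most $(q+1)\tau Q$.

By Proposition 2, the cubes detected with probability greater than $1/4$ have total volume at most $C\tau Qr^d\le Cc_1\gamma$. Choose $c_1\le1$ so that this is at most $2^{-d-1}\gamma$, and include these cubes in $B(r,\gamma)$.

*Step 3: selecting points.* Let $J$, $K$ and $A\ne\emptyset$ be as in the statement, and put

$$M=\max_T\tau^{-|T|}|A\cap\Omega_T|,\qquad \mu=2^{q+1}(q+1)M.$$

Consider a measurable $A'\subset A$ with $|A'|>\mu$. Let $X$ be the volume of the set of $x\in A'$ with $S(x)\setminus K\subset R_l$. Its mean is $\tau^{q-j}|A'|$, and its second moment is

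$$\tau^{2(q-j)}\int_{A'}\!\int_{A'}\tau^{-|(S(x)\cap S(x'))\setminus K|}\,dx'\,dx\le\tau^{2(q-j)}|A'|\,\big(|A'|+2^qM\big).$$

The inequality follows by separating the at most $2^q$ possible intersections for each $x$. Chebyshev's inequality gives $\Pr(X=0)\le1/(2q+2)$.

Start with $A_0=A$ and $L_0=\{0\}$. For $l=0,\dots,j$, let $\Delta_l$ be the least $t\ge0$ for which

$$|\{x\in A_l:\operatorname{dist}(F_J(x),L_l)>t\}|\le\mu,$$

and let $A_{l+1}$ consist of the points of $A_l$ where this distance is at most $\Delta_l$. If $\Delta_l=0$, stop. Otherwise, the set $A'$ of points of $A_l$ where the distance exceeds $\Delta_l/2$ has volume greater than $\mu$. If possible, choose $x_l\in A'$ with $S(x_l)\setminus K\subset R_l$, and put $v_l=F_J(x_l)$ and $L_{l+1}=L_l+\mathbb Rv_l$.

The set $A'$ depends only on $R_0,\dots,R_{l-1}$. Hence the probability that some choice is impossible is at most $1/2$. The probability that $W$ detects $J$ is at most $1/4$. Fix an outcome in which neither occurs.

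*Step 4: one of the $\Delta_l$ is at most $C\eta$.* This is clear if the procedure stopped. Otherwise, the $j+1$ vectors $(\varphi_i(x_l))_{i\in K}\in\mathbb R^j$ satisfy a linear relation with coefficients $a_l$, where $\sum_la_l^2=1$. Put $v=\sum_la_lv_l$. In the corresponding combination of (14), the terms with $i\in K$ cancel and the other $u_i$ belong to $W$. As $W$ does not detect $J$,

$$c_0\|v\|\le(j+1)\eta .$$

Apply the Gram–Schmidt process to $v_0,\dots,v_j$, and let $(b_{ln})$ be the triangular matrix of their coordinates. Then $b_{ll}>\Delta_l/2$. For $n>l$, the inclusion $x_n\in A_{l+1}$ gives

$$|b_{ln}|\le\operatorname{dist}(v_n,L_l)\le\Delta_l .$$

Dividing each row by its diagonal entry produces a unit triangular matrix with entries bounded by two, whose inverse has norm at most $C$. Therefore, $\|v\|\ge c\min_l\Delta_l$, which proves the assertion.

Take $L=L_l$ for an index with $\Delta_l\le C\eta$. Its dimension is at most $j$, and $|A\setminus A_{l+1}|\le(j+1)\mu$. This proves (13). □

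Step 1 also recovers the classical bound

$$e_1(Q,q)\ge cQ^{-\beta/d}. \tag{15}$$

Indeed, take $\gamma=1/2$ and $r^\beta\asymp\varepsilon$ with $c_0r^\beta>\eta$. At least half of the cubes contain a point satisfying (14). Since $\|F_J\|\ge r^\beta$, each of them is detected by the span of the $Q$ coefficients of its class. Proposition 2 then gives $r^{-d}\le CQ$.

**Proposition 4.** *(Lower bound). Let $q\le d$, and suppose that $q=1$ or $\beta<d+1$. For small $\varepsilon$, every $(Q,q)$-system of accuracy $\varepsilon$ has $Q\ge ch^{-d}$.*

**Proof:** It may be assumed that $Q\le h^{-d}$. Put $V_j=\delta_j^{\,d-j+1}$ for $0\le j\le q$, and $g_j=V_j/V_{j+1}$ for $j<q$. By (6) and (7),

$$g_j=\delta_j(r_j/h)^d=\varepsilon h^{-d}r_j^{\,d+1-\beta}.$$

Under the hypothesis, this sequence is non-decreasing. Consequently,

$$g_j^{\,n}\,V_{j+n}\le V_j,\qquad 0\le j<j+n\le q. \tag{16}$$

*Step 1: removing the exceptional sets.* Fix $\nu\in(0,1)$. If $q\ge2$, take it so small that $d(1-\nu)/(\beta-1)\ge1+2\nu$. For $1\le j\le q$ and each dyadic $\delta\in[\delta_j,\delta_0]$, write $t=\delta/\delta_j$ and $\gamma_{j,\delta}=c_2t^{-\nu}$. The constant $c_2$ is chosen so that the sum of all the $\gamma_{j,\delta}$ is at most $1/4$.

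Let $r_{j,\delta}$ be the largest dyadic number not exceeding

$$(\varepsilon t^\nu/\delta)^{1/(\beta-1)}=r_j\,t^{-(1-\nu)/(\beta-1)}\in[\delta_0,1].$$

For $r=r_{j,\delta}$ and $\gamma=\gamma_{j,\delta}$, the quantities in Proposition 3 satisfy

$$\varepsilon/\gamma\le Cr^{\beta-1}\delta,\qquad\text{and, if } j<q,\qquad\Lambda\delta\le Ct^{-\nu}g_j. \tag{17}$$

The second inequality follows from $\Lambda\le C(r_j/h)^dt^{-1-2\nu}t^{\nu}$.

Let $r^*$ be the least dyadic number with $(r^*)^\beta>4C_0\varepsilon$, so that $\delta_0\le r^*\le C\delta_0$. Remove from $\Omega$ the set $B(r^*,1/4)$ and all the sets $B(r_{j,\delta},\gamma_{j,\delta})$. The remaining set $G$ has volume at least $1/2$.

*Step 2: passing to affine subspaces.* Let $J$ have side $r$, and let $\dim L\le j$, where $1\le j\le d$. The points $x\in J$ with $\operatorname{dist}(F_J(x),L)\le Cr^{\beta-1}\delta$ lie within $C\delta$ of an affine subspace of dimension $j-1$.

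To see this, project $L$ onto the coordinates with $|\alpha|\le1$, obtaining $L'\subset\mathbb R^{1+d}$. The vector $(1,y)$ is within $s=C\delta/r$ of some $(a,z)\in L'$. If $s\le1/2$, then $\|y-z/a\|\le Cs$, and $z/a$ belongs to the affine space $\{w:(1,w)\in L'\}$, whose dimension is at most $j-1$. If $s>1/2$, all of $J$ has diameter at most $C\delta$.

*Step 3: the sets $\Omega_K$ are thin.* It will be shown, by downward induction on $j=q,\dots,1$, that

$$|G\cap\Omega_K\cap I|\le C\,\ell^{\,j-1}V_j \tag{18}$$

whenever $|K|=j$ and $I$ is a dyadic cube of side $\ell\le\delta_0$. If $\ell\le\delta_j$, this follows from $|I|=\ell^d$.

Otherwise, start with $A=G\cap\Omega_K\cap I$, and let $\delta$ run downwards through the dyadic numbers in $[\delta_j,\ell]$. At each stage, $I$ is contained in a dyadic cube of side $r_{j,\delta}$. Apply Proposition 3 there, with $\gamma=\gamma_{j,\delta}$, and delete from $A$ the set on the left of (13).

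By (17) and Step 2, what remains lies within $C\delta$ of a single affine subspace of dimension $j-1$. It is therefore covered by $C(\ell/\delta)^{j-1}$ dyadic cubes of side $\delta$. A cover of the same kind exists before the deletion. At the first stage it is $I$, and at later stages it comes from subdividing the preceding cover. The constant does not accumulate, because each stage supplies a new affine subspace.

If $j=q$, only null sets are deleted. If $j<q$, apply the induction hypothesis to $K\cup T$ in each cube of the cover. For $|T|=n$, this gives, before the deletion,

$$|A\cap\Omega_T|\le C(\ell/\delta)^{j-1}\delta^{\,j+n-1}V_{j+n}.$$

By (13), (17) and (16), the volume deleted at this stage is at most

$$C\ell^{\,j-1}\max_{1\le n\le q-j}(\Lambda\delta)^nV_{j+n}\le C\,(\delta_j/\delta)^{\nu}\,\ell^{\,j-1}V_j.$$

The sum over the stages is geometric. At the last stage $\delta<2\delta_j$, so the remaining set has volume at most $C(\ell/\delta)^{j-1}\delta^d\le C\ell^{j-1}V_j$. This proves (18).

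*Step 4: conclusion.* Choose a dyadic cube $J$ of side $r^*$ with $|G\cap J|\ge|J|/2$. Apply Proposition 3 with $\gamma=1/4$, $K=\emptyset$ and $A=G\cap J$. Then $L=\{0\}$ and $\|F_J\|\ge(r^*)^\beta>4C_0\varepsilon$, so the left side of (13) is $|A|$.

Put $\kappa=\max\{Qh^d,(h/r_0)^d\}\le1$, so that $\Lambda\delta_0\le C\kappa g_0$. The cube $J$ is a union of boundedly many dyadic cubes of side at most $\delta_0$. By (18) and (16),

$$\frac{\delta_0^d}{2}\le C\max_{1\le n\le q}\Lambda^n\delta_0^{\,n-1}V_n\le C\kappa\,\frac{V_0}{\delta_0}=C\kappa\,\delta_0^d .$$

Hence $\kappa\ge c$. Since $h/r_0\to0$, it follows that $Qh^d\ge c$ for small $\varepsilon$. □

**Theorem 1.** *(Exact order). Let $1<\beta\le2$, $1\le q\le d+1$ and $1\le p\le\infty$. With $\rho$ given by (3),*

$$e_p(Q,q)\asymp Q^{-\rho/d},\qquad Q\ge1. \tag{19}$$

*The upper bound is attained by the nodal model of a nodal system.*

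**Proof:** One has $e_1\le e_p\le e_\infty$. For $q\le d$, apply Propositions 1 and 4, recalling that $h^{-d}=\varepsilon^{-d/\rho}$. The hypothesis of Proposition 4 holds because $q\ge2$ forces $d\ge2$.

For $q=d+1$, one has $\rho=\beta$. The lower bound is (15), and linear interpolation on the Kuhn triangulation of a uniform mesh gives the upper bound. In both cases, bounded values of $Q$ are absorbed in the constants. □

### 3.4. Higher Smoothness

Piecewise polynomials of degree $k$ use $D$ coefficients at each point. No system with a smaller local support has the same order.

**Theorem 2.** *Let $\beta>1$ and $1\le p\le\infty$. If $q\ge D$, then $e_p(Q,q)\asymp Q^{-\beta/d}$. If $q<D$, there is $s=s(d,\beta,q)>0$ such that $e_p(Q,q)\ge cQ^{-\beta/(d+s)}$.*

**Proof:** The first assertion follows from (15) and piecewise Taylor approximation.

Let $q<D$. Put $a=(\beta-k)/k$ and define

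$$s_q=1,\qquad s_j=\frac{a\,s_{j+1}}{a+q(d+1)}\quad(0\le j<q),\qquad s=s_0.$$

Consider a system of small accuracy $\varepsilon$, and take a dyadic $\ell\asymp\varepsilon^{1/\beta}$. It suffices to derive a contradiction from $Q\le\ell^{-d-s}$.

For $0\le j\le q$, let $r(j)$ be the least dyadic number that is at least $\ell^{1-s_j}$. Let $G$ be the complement of the union of the sets $B(r(j),1/(2q+2))$. Choose a dyadic cube $I$ of side $\ell$ with $|G\cap I|\ge|I|/2$, and put

$$\phi_j=\max_{|K|=j}|G\cap I\cap\Omega_K|/|I|,\qquad \phi_{q+1}=0.$$

This sequence is non-increasing, and $\phi_0\ge1/2$.

Apply Proposition 3 to $G\cap I\cap\Omega_K$, with $|K|=j$ and $r=r(j)$. Since $j<D$, some unit vector is orthogonal to $L$. Let $g(y)$ be the polynomial with these coefficients. At the points of $G\cap I\cap\Omega_K$ outside the set on the left of (13), one has $|g(y)|\le C(\ell/r)^\beta$.

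In the variable $y$, the cube $I$ is a subcube of $[0,1]^d$ of side $\ell/r$. By rescaling and the equivalence of norms on polynomials, the supremum of $|g|$ on it is at least $c(\ell/r)^k$. By (F2), the points just considered occupy a fraction at most $C(\ell/r)^a$ of $I$. Moreover, $\Lambda\le C\ell^{-s-ds_j}\le C\ell^{-(d+1)s_j}$. Thus,

$$\phi_j\le C\ell^{\,as_j}+C\ell^{-q(d+1)s_j}\phi_{j+1}. \tag{20}$$

Downward induction gives $\phi_j\le C\ell^{as_j}$. For small $\ell$, this contradicts $\phi_0\ge1/2$. □

Although $D$ grows with the dimension, an order arbitrarily close to $\beta$ can be obtained with a local support that does not.

**Theorem 3.** *Let $\beta>1$, let $m\ge1$ be an integer, and put $b=\lceil2\beta k\rceil$. With $q=(m+1)\binom bk$,*

$$e_\infty(Q,q)\le CQ^{-\beta(1-2^{-m})/d}$$

*in every dimension $d$. Conversely, if a number $q$ gives this rate in every dimension, even in $L^1$, then $q\ge m/\log_2\beta'$.*

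**Proof:** For an integer $N\ge2$ and $0\le i\le m+1$, put $N_i=N^{2^i}$ and $\ell_i=N^{-k(2^m-2^i)}$. For $i\le m$, let $T_if$ be the piecewise Taylor polynomial of degree $k$ on the uniform mesh of width $\ell_i$. Put $T_{m+1}f=0$. The meshes are nested, and

$$f=\sum_{i=0}^m(T_if-T_{i+1}f)+O(\ell_0^\beta).$$

On a cube of side $\ell_i$, the $i$-th term is a polynomial $g$ in the local variable $y\in[0,1)^d$. Its supremum, and therefore its Lipschitz constant, is at most $C\ell_{i+1}^\beta$.

Expand the coordinates of $y$ in base $N_i$ and keep $b$ digits. This replaces $y$ by $y_1+\dots+y_b$, where each $y_l$ takes $N_i^d$ values. The resulting change in $g$ is at most $CN_i^{-b}\ell_{i+1}^\beta\le C\ell_0^\beta$.

Each monomial of $g(y_1+\dots+y_b)$ involves at most $k$ of the $y_l$. This expression is thus a sum of $\binom bk$ functions, each determined by the cube and by $k$ of the $y_l$. Each such function is constant on the sets of a fixed partition of $\Omega$ with $\ell_i^{-d}N_i^{kd}=N^{kd2^m}$ members. The indicator functions of all these partitions form a $(qN^{kd2^m},q)$-system with error at most $CN^{-\beta k(2^m-1)}$. Taking the largest admissible $N$ proves the first assertion.

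For the converse, Proposition 4 gives $\pi_0\le2^{-m}$ for all large $d$. As $d\to\infty$, $\pi_0$ tends to $(\beta')^{-q}$. □

### 3.5. Computational Algorithm

Proposition 1 uses additional nodes, and its constants depend on $d$. A simpler rule works on the uniform mesh and has explicit constants. In this section $h>0$ is any mesh width, and $u(z)$ is the value assigned to $z\in h\mathbb Z^d$. Put $\mu_j=2^{1-j-2^j}$, which gives the sequence $1,2^{-2},2^{-5},2^{-10},2^{-19},\dots$

**Algorithm 1.** Prediction at $x$ from $q$ mesh nodes.

1. Let $x_0$ be $x$ rounded to $h\mathbb Z^d$, and set $\hat z=u(x_0)$.
2. For $j=1,\dots,q-1$:
   - let $x_j$ be $x$ rounded to $\mu_jh\mathbb Z^d$;
   - set $z_j=x_0+(x_j-x_{j-1})/\mu_j$;
   - add $\mu_j\big(u(z_j)-u(x_0)\big)$ to $\hat z$.
3. Return $\hat z$.

Apart from obtaining the $q$ nodal values, this takes $O(qd)$ operations.

**Proposition 5.** *Let $f\in C^2(\mathbb R^d)$ satisfy $\|\nabla f\|_1\le M_1$, and let its Hessian have operator norm at most $M_2$. With $u=f$, Algorithm 1 returns a convex combination of at most $q$ values of $f$ on $h\mathbb Z^d$, and*

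$$|\hat z-f(x)|\le M_2\,d\,h^2+2^{\,1-q-2^{q-1}}M_1h. \tag{21}$$

**Proof:** The ratio $\mu_{j-1}/\mu_j$ is an even integer. Therefore, $z_j\in h\mathbb Z^d$ and $\|x_j-x_{j-1}\|_\infty\le\mu_{j-1}h/2$. The weights are $\mu_1,\dots,\mu_{q-1}$, together with the positive weight $1-\sum_{j=1}^{q-1}\mu_j$ at $x_0$. The weighted mean of the nodes is $x_{q-1}$.

Their second moment about this mean is at most their second moment about $x_0$, which is at most

$$dh^2\sum_{j\ge1}\frac{\mu_{j-1}^2}{4\mu_j}=dh^2\sum_{j\ge1}2^{1-j}=2dh^2 .$$

Taylor's formula gives $|\hat z-f(x_{q-1})|\le M_2dh^2$. Finally, $|f(x_{q-1})-f(x)|\le M_1\mu_{q-1}h/2$. □

The standard bound for multilinear interpolation from $2^d$ nodes is $M_2dh^2/8$. In every dimension, four nodes give $M_2dh^2+2^{-11}M_1h$. These nodes lie within 16 mesh widths of $x_0$ in each coordinate, so points near the boundary require values outside $\Omega$. For $h\le1/2$, the choice $q=1+\lceil\log_2\log_2(1/h)\rceil$ makes the last term of (21) at most $M_1h^2$.

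### 3.6. Application to Regression

Consider the observations (1) under the assumptions of (F3). The design covers $[-1,2]^d$, and the error is measured on the inner cube $\Omega$. Let $\mathcal R(P,Q,q)$ be the infimum of

$$\sup_{f\in H^\beta}E\|\hat z-f\|_{L^2(\Omega)}^2$$

over all $(Q,q)$-systems fixed in advance and all measurable rules for computing the coefficients from the data. Constants may now depend also on $\sigma$.

**Theorem 4.** *For $1<\beta\le2$ and $1\le q\le d+1$,*

$$\mathcal R(P,Q,q)\asymp P^{-2\beta/(2\beta+d)}+Q^{-2\rho/d}. \tag{22}$$

*The upper bound is attained by the nodal system of Theorem 1 with the radial kernel averages*

$$u(\zeta)=\frac{\sum_n\Phi_n\,y_{[n]}}{\sum_n\Phi_n},\qquad \Phi_n=e^{-\|x_{[n]}-\zeta\|^2/\omega^2},\qquad \omega=P^{-1/(2\beta+d)}. \tag{23}$$

These are the nodal estimates of [2], except that the kernel width is chosen separately from the mesh width.

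**Proof:** The lower bound follows from (F3) and Theorem 1, since $\hat z$ always belongs to the span of the system.

Fix a node $\zeta$. The ball of radius $1/2$ around it lies in the design cube, so $E\Phi_1\asymp\omega^d$ and $E\Phi_1^2\le C\omega^d$. The linear Taylor term of $f$, multiplied by the kernel, integrates to zero on that ball. The exterior of the ball contributes $O(e^{-1/(4\omega^2)})$. Hence $|E\,\Phi_1(y_{[1]}-f(\zeta))|\le C\omega^{d+\beta}$, and

$$E\Big(\sum_n\Phi_n\big(y_{[n]}-f(\zeta)\big)\Big)^2\le C\big(P^2\omega^{2d+2\beta}+P\omega^d\big).$$

By Chebyshev's inequality, the denominator of (23) is less than half its mean with probability at most $C/(P\omega^d)$. This event depends only on the design, and the conditional mean squared error given the design never exceeds $4+\sigma^2$. Therefore,

$$E\big(u(\zeta)-f(\zeta)\big)^2\le C\Big(\omega^{2\beta}+\frac1{P\omega^d}\Big)\le CP^{-2\beta/(2\beta+d)}.$$

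By convexity, the same bound holds at every point for the difference between $\hat z$ and the nodal model of $f$. Theorem 1 bounds the remaining error. □

**Corollary 1.** *In this setting, let $\beta=2$ and $q\le d+1$. The minimax rate $P^{-4/(4+d)}$ can be attained with $Q=O(P)$ if and only if*

$$\binom dq\Big/\binom{2d}q\le\frac4{d+4}. \tag{24}$$

*The least such $q$ is $\log_2d+O(1)$ as $d\to\infty$.*

**Proof:** By (22), the condition is $\rho/d\ge2/(4+d)$, which is (24) by (4). The left side of (24) lies between $2^{-q}(1-q^2/(2d))$ and $2^{-q}$, which gives the last assertion. □

Table 2 lists the first values.

**Table 2.** Least local support giving the minimax rate with $Q=O(P)$, for $\beta=2$.

| Dimension $d$ | 1–4 | 5–12 | 13–29 | 30–63 |
|---|---|---|---|---|
| Coefficients per prediction | 1 | 2 | 3 | 4 |

## 4. Discussion

For linear models and smoothness $1<\beta\le2$, Theorem 1 determines how far the $2^d$ nodal values of [2] can be reduced. The full order requires exactly $d+1$ values, and each smaller number has the order (3). Convex combinations of nodal values are optimal throughout, so signed weights, stored derivatives and globally supported functions cannot improve the order. Convex weights also do not amplify the nodal errors, which allows kernel averages to be used in Theorem 4.

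Once the coefficients are stored, the number of operations per prediction does not depend on $P$. The cost of computing the coefficients has not been optimised here.

The results have three limitations. First, they describe rates for each fixed dimension. Except in Proposition 5, the dependence of the constants on $d$ is not controlled, and Table 2 makes no claim about a particular finite dataset. Second, the shape functions constructed for $q\le d$ are discontinuous. By Lebesgue's covering theorem, a continuous partition of unity with small supports must have $d+1$ functions active at some point. Third, the lower bounds concern the form (2) with a system fixed in advance. They do not cover meshes adapted to the responses or non-linear combinations of the stored values.

For $\beta>2$, Theorem 2 determines the threshold for the full order, and Proposition 4 bounds the order when $q\le d$ and $\beta<d+1$. The exact orders for $1<q<D$ are not determined in that range.
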